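\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\supp}{supp}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\Pfail}{P(\widehat{\mathbf{m}}\ne\mathbf{m})}

\title{A Short Proof of the Recovery Failure Bound for\\ Finite-Length Nested Codes for Nonvolatile Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Kim and Kumar's upper bound on the probability of recovery failure of binary nested linear codes. The memory has independent stuck-at defects, whose values are equiprobable and known to the encoder, and independent erasures. The earlier proofs condition on the number of defects and analyze the rank of a random submatrix. We need neither step. Every failure is \emph{certified} by a single codeword, the probability of each certificate is explicit, and one union bound completes the proof. The bound holds for every code and every message, and its defect term is half of the original one. Its closed form follows when the weight distributions are at most binomial, and also on average over a uniformly random code. The same certificates give Kim and Kumar's bounds for a fixed number of defects and for random errors under two-step encoding and bounded distance decoding. We also find the redundancy allocation that minimizes their closed-form bound without using Lagrange multipliers.
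\end{abstract}

\section{INTRODUCTION}

The study of coding for memories with stuck-at defects began with Kuznetsov and Tsybakov~\cite{KT74}. In their model, some cells hold a fixed value whatever is written to them. The encoder knows these cells and their values, and the decoder does not. If each cell is defective with probability $\beta$, the capacity is $1-\beta$~\cite{KT74,HE83}. The model is now used for nonvolatile memories such as phase change and flash memories, which also suffer from transient errors.

Tsybakov~\cite{T75} and Heegard~\cite{H83} handled both impairments by nested codes, known as \emph{partitioned linear block codes (PLBCs)}. A PLBC of length $n$ with $k$ message bits spends $l$ redundant bits on masking defects and $r=n-k-l$ on correcting transient errors. Kim and Kumar~\cite{KK18} asked how to choose $(l,r)$ at a finite length, and proposed to minimize an upper bound on the probability of recovery failure $\Pfail$. Their main theorem~\cite[Theorem~13]{KK18} concerns the binary defect and erasure channel (BDEC) with erasure probability $\alpha$. In the notation of Section~\ref{sec:model}, it states that
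\begin{align}
\Pfail \le{}& \sum_{u=d_0}^{n}\beta^u(1-\beta)^{n-u}\sum_{w=d_0}^{u}B_{0,w}\binom{n-w}{u-w} \nonumber\\
&+\sum_{e=d_1}^{n}\alpha^e(1-\alpha)^{n-e}\sum_{w=d_1}^{e}A_{w}\binom{n-w}{e-w}, \label{eq:KK}
\end{align}
and that, if the weight distributions $A_w$ and $B_{0,w}$ are binomial,
\begin{equation}\label{eq:KKclosed}
\Pfail \le 2^{-l}(1+\beta)^n+2^{-r}(1+\alpha)^n .
\end{equation}

The defect term is the substantial part of this theorem. Its proof in~\cite{KK18}, which builds on~\cite{KK13a,KK14}, has four stages:
\begin{enumerate}
\item fix the number of defects;
\item compute the encoding failure probability for each rank of a submatrix of the generator matrix, by row reduction;
\item count the defect patterns for which this submatrix is rank deficient;
\item average over the number of defects.
\end{enumerate}
A further calculation with the resulting double sums gives~\eqref{eq:KKclosed}. One can instead reduce defects to erasures by the duality theorem in~\cite[Theorem~9]{KK16}, but the proof of that theorem uses the same rank computation.

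Our main contribution is a proof that avoids these stages. The encoder fails exactly when some of its equations add up to $0=1$. Such a set of equations is the support of a dual codeword, and a dual codeword of weight $w$ produces this contradiction with probability exactly $\beta^w/2$. We sum these probabilities directly. This gives~\eqref{eq:KK} and~\eqref{eq:KKclosed} with the defect terms halved, and the step from the general bound to the closed form becomes a single use of the binomial theorem. The whole proof consists of Lemma~\ref{lem:cert}, equation~\eqref{eq:half}, and the proof of Theorem~\ref{thm:main}. It invokes no result of~\cite{KK18} or its predecessors.

The ingredients are classical. Lemma~\ref{lem:cert} is the standard consistency test for linear equations. The link between unmaskable defect patterns and supports of dual codewords is used in~\cite{KK18,KK13a} and, for wet paper codes, by Munuera and Barbier~\cite{MB11}. Our erasure term is the usual union--Bhattacharyya bound~\cite{VO79}. The factor $1/2$ appears in~\cite{KK18} for small numbers of defects, and it could be extracted in general from the rank formula given there. The simplification comes from applying the union bound to the contradictions themselves, so that the rank never has to be considered.

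Section~\ref{sec:model} defines the channels and the codes. Section~\ref{sec:ra} proves the main theorem and treats its companion results on a fixed number of defects, the achievable rates, the redundancy allocation, and the binary defect and symmetric channel (BDSC). Section~\ref{sec:conclusion} concludes. The appendices contain only proofs of companion results.

\section{CHANNEL MODEL AND PLBC: PRELIMINARIES}\label{sec:model}

Vectors are columns over $\mathbb{F}_2$. We write $\supp(\bv{x})$ for the set of nonzero positions of $\bv{x}$ and $\|\bv{x}\|$ for its Hamming weight.

\subsection{Channel Model}

Each of the $n$ cells belongs to the defect set $\cU$ independently with probability $\beta$. Let $U=|\cU|$. The stuck-at values are read from a uniformly random vector $\bv{s}\in\mathbb{F}_2^n$ that is independent of $\cU$; its entries outside $\cU$ have no effect. When $\bv{c}$ is written, the memory holds the word $\bv{c}\circ\bv{s}$ that equals $\bv{s}$ on $\cU$ and $\bv{c}$ elsewhere. Thus a cell is stuck at $0$, stuck at $1$, or normal with probabilities $\beta/2$, $\beta/2$, and $1-\beta$.

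In the BDEC, each cell belongs to the erasure set $\cE$ independently with probability $\alpha$, and the decoder sees $\bv{c}\circ\bv{s}$ outside $\cE$. In the BDSC, the decoder sees $\bv{y}=\bv{c}\circ\bv{s}+\bv{z}$, where $\bv{z}$ is independent of $(\cU,\bv{s})$ and has independent Bernoulli$(p)$ entries.

\subsection{Partitioned Linear Block Codes (PLBCs)}

An $[n,k,l]$ PLBC with $k\ge1$ is given by an $n\times k$ matrix $G_1$ and an $n\times l$ matrix $G_0$ whose $k+l$ columns are linearly independent~\cite{H83}. Let $\cC$ be the span of all these columns, let $\cC_0$ be the span of the columns of $G_0$, and put $r=n-k-l$. The codeword $G_1\bv{m}+G_0\bv{d}$ carries the message $\bv{m}$. Hence two codewords carry the same message if and only if their sum lies in $\cC_0$.

The dual of $\cC_0$ is $\cC_0^\perp=\{\bv{x}:\bv{x}^TG_0=\bv{0}\}$. Let $A_w$ and $B_{0,w}$ be the numbers of words of weight $w$ in $\cC$ and $\cC_0^\perp$, respectively. The two minimum distances are
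\[
d_0=\min\{\|\bv{x}\|:\bv{x}\in\cC_0^\perp\setminus\{\bv{0}\}\},\qquad
d_1=\min\{\|\bv{v}\|:\bv{v}\in\cC\setminus\cC_0\}.
\]
We set $t_i=\lfloor (d_i-1)/2\rfloor$ for $i=0,1$. Throughout, $\bv{m}$ is an arbitrary fixed message.

\emph{Encoding:} Put $\bv{b}=G_1\bv{m}+\bv{s}$. The word $\bv{c}=G_1\bv{m}+G_0\bv{d}$ satisfies $\bv{c}\circ\bv{s}=\bv{c}$ if and only if
\begin{equation}\label{eq:system}
(G_0\bv{d})_i=b_i\qquad\text{for all } i\in\cU .
\end{equation}
If this system has a solution $\bv{d}$, the encoder writes the corresponding $\bv{c}$ and we set $E=1$. Otherwise, $E=0$.

\emph{Decoding (BDEC):} The decoder picks any $\widehat{\bv{c}}\in\cC$ that agrees with the unerased bits and outputs its message $\widehat{\bv{m}}$. As in~\cite{KK18}, the event $E=0$ counts as a recovery failure on this channel.

\section{REDUNDANCY ALLOCATION OF FINITE-LENGTH PLBC}\label{sec:ra}

\subsection{Upper Bound on Encoding Failure Probability}

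\begin{lemma}\label{lem:cert}
For any set $\cU$ and any vector $\bv{b}$, the system~\eqref{eq:system} has no solution if and only if some $\bv{x}\in\cC_0^\perp$ satisfies $\supp(\bv{x})\subseteq\cU$ and $\bv{x}^T\bv{b}=1$.
\end{lemma}

\begin{proof}
By Gaussian elimination, a linear system over $\mathbb{F}_2$ has no solution if and only if some of its equations add up to $0=1$. The equations indexed by $\supp(\bv{x})\subseteq\cU$ add up to $(\bv{x}^TG_0)\bv{d}=\bv{x}^T\bv{b}$. This reads $0=1$ exactly when $\bv{x}^TG_0=\bv{0}$ and $\bv{x}^T\bv{b}=1$.
\end{proof}

For $\bv{x}\ne\bv{0}$, let $F_{\bv{x}}$ be the event that $\supp(\bv{x})\subseteq\cU$ and $\bv{x}^T\bv{b}=1$. Since $\bv{b}$ is uniform and independent of $\cU$, the bit $\bv{x}^T\bv{b}$ is fair and independent of $\cU$. Together with Lemma~\ref{lem:cert}, this gives
\begin{equation}\label{eq:half}
\{E=0\}=\bigcup_{\bv{x}\in\cC_0^\perp\setminus\{\bv{0}\}}F_{\bv{x}},
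\qquad
P(F_{\bv{x}})=\tfrac12\,\beta^{\|\bv{x}\|}.
\end{equation}

The main theorem needs nothing more about the encoder. For the BDSC we will also use a version with a fixed number of defects, which contains~\cite[Theorem~8]{KK18}. Define
\[
Q(u)=\binom{n}{u}^{-1}\sum_{w=d_0}^{u}B_{0,w}\binom{n-w}{u-w},
\]
so that $Q(u)=0$ for $u<d_0$.

\begin{theorem}\label{thm:fixed}
For every $u$ with $P(U=u)>0$,
\[
P(E=0\mid U=u)\le\min\{Q(u)/2,\,1\}.
\]
If in addition $u\le d_0+t_0$, then $P(E=0\mid U=u)=Q(u)/2$.
\end{theorem}

\begin{proof}
See Appendix A.
\end{proof}

\subsection{Redundancy Allocation: BDEC}

We now prove the main theorem.

\begin{theorem}\label{thm:main}
For every $[n,k,l]$ PLBC on the BDEC and every message,
\begin{equation}\label{eq:main}
\Pfail\le\frac12\sum_{w=d_0}^{n}B_{0,w}\,\beta^w+\sum_{w=d_1}^{n}A_w\,\alpha^w .
\end{equation}
The two sums in~\eqref{eq:main} equal the two double sums in~\eqref{eq:KK}, so~\eqref{eq:KK} holds even with its first term halved. If $B_{0,w}\le2^{-l}\binom{n}{w}$ for $w\ge d_0$ and $A_w\le2^{-r}\binom{n}{w}$ for $w\ge d_1$, then
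\begin{equation}\label{eq:closed}
\Pfail\le2^{-l-1}(1+\beta)^n+2^{-r}(1+\alpha)^n ,
\end{equation}
which implies~\eqref{eq:KKclosed}.
\end{theorem}

\begin{proof}
Suppose that $E=1$. Then $\bv{c}$ agrees with the unerased bits, so $\widehat{\bv{c}}$ exists and $\bv{v}=\bv{c}+\widehat{\bv{c}}$ is supported in $\cE$. If $\widehat{\bv{m}}\ne\bv{m}$, then $\bv{v}\in\cC\setminus\cC_0$. By~\eqref{eq:half}, it follows that
\begin{equation}\label{eq:inclusion}
\{\widehat{\bv{m}}\ne\bv{m}\}\subseteq
\bigcup_{\bv{x}\in\cC_0^\perp\setminus\{\bv{0}\}}F_{\bv{x}}
\;\cup
\bigcup_{\bv{v}\in\cC\setminus\cC_0}\{\supp(\bv{v})\subseteq\cE\}.
\end{equation}
The events on the right have probabilities $\frac12\beta^{\|\bv{x}\|}$ and $\alpha^{\|\bv{v}\|}$, where $\|\bv{x}\|\ge d_0$ and $\|\bv{v}\|\ge d_1$. The union bound gives~\eqref{eq:main}.

The other two claims follow from the binomial theorem. In~\eqref{eq:KK}, the coefficient of $B_{0,w}$ is
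\[
\sum_{u=w}^{n}\binom{n-w}{u-w}\beta^u(1-\beta)^{n-u}=\beta^w ,
\]
and likewise the coefficient of $A_w$ is $\alpha^w$. Finally, $\sum_{w=0}^n\binom{n}{w}\gamma^w=(1+\gamma)^n$ with $\gamma=\beta$ and $\gamma=\alpha$ turns~\eqref{eq:main} into~\eqref{eq:closed}.
\end{proof}

\begin{remark}
The proof does not require $\cE$ to be independent of $\cU$. It therefore also covers the variant in which only normal cells are erased, with $\alpha$ replaced by $(1-\beta)\alpha$.
\end{remark}

The usual random coding argument removes the assumption on the weight distributions if we are free to choose the code. It also gives the achievable rates of~\cite[Theorem~12]{KK18}.

\begin{corollary}\label{cor:random}
Choose $[G_1\ G_0]$ uniformly among the $n\times(k+l)$ matrices with linearly independent columns, independently of the BDEC.
\begin{enumerate}
\item The average of $\Pfail$ over the code satisfies~\eqref{eq:closed}. Moreover, some $[n,k,l]$ PLBC satisfies~\eqref{eq:closed} for all messages.
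\item Fix $\alpha$, $\beta$, and $\epsilon>0$. If $l/n\ge\beta+\epsilon$ and $(k+l)/n\le1-\alpha-\epsilon$, then this average tends to zero as $n\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix B.
\end{proof}

Kim and Kumar estimate the best allocation by minimizing the right side of~\eqref{eq:KKclosed} subject to $l+r=n-k$. They solve the real-valued problem through the Karush--Kuhn--Tucker conditions~\cite[Corollary~14]{KK18}. The following argument is shorter and also applies when only certain values of $l$ are available.

\begin{corollary}\label{cor:alloc}
Let $\mathcal{L}\subseteq[0,n-k]$ be nonempty and closed, and let
\[
\check{l}=\frac12\left(n-k-n\log_2\frac{1+\alpha}{1+\beta}\right).
\]
With $r=n-k-l$, the right side of~\eqref{eq:KKclosed} is minimized over $l\in\mathcal{L}$ exactly at the points of $\mathcal{L}$ nearest to $\check{l}$. In particular, for $\mathcal{L}=[0,n-k]$ the minimizer is $0$ if $\check{l}<0$, is $n-k$ if $\check{l}>n-k$, and is $\check{l}$ otherwise.
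\end{corollary}

\begin{proof}
The two terms of~\eqref{eq:KKclosed} take a common value $K>0$ at $l=\check{l}$. Their sum at any $l$ is therefore $K\bigl(2^{\check{l}-l}+2^{l-\check{l}}\bigr)$, which is strictly increasing in $|l-\check{l}|$.
\end{proof}

The same proof applies to~\eqref{eq:closed}, with $\check{l}-\frac12$ in place of $\check{l}$. In both cases we minimize a bound, and the minimizer of the true failure probability may be different.

\subsection{Redundancy Allocation: BDSC}

On the BDSC, an unmasked defect can still be corrected as a random error. We use the two-step encoder of~\cite{KK13a,KK18}. It first tries to solve~\eqref{eq:system}. If $E=0$, it keeps only $d_0-1$ of the equations and solves those. The bounded distance decoder outputs the message of any $\widehat{\bv{c}}\in\cC$ within distance $t_1$ of $\bv{y}$, and fails if there is none. For an integer $j$, let
\[
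\tau(j)=P(\|\bv{z}\|\ge j)=\sum_{t=\max\{j,0\}}^{n}\binom{n}{t}p^t(1-p)^{n-t}.
\]

\begin{theorem}\label{thm:bdsc}
For every $[n,k,l]$ PLBC on the BDSC with two-step encoding and bounded distance decoding, and for every message,
\[
\Pfail\le\sum_{u=d_0}^{n}\binom{n}{u}\beta^u(1-\beta)^{n-u}
\min\left\{\frac{Q(u)}{2},\,1\right\}\tau(t_1+d_0-u)+\tau(t_1+1).
\]
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

Replacing $Q(u)/2$ by $Q(u)$ gives~\cite[Theorem~16]{KK18}. An allocation for the BDSC can be estimated by evaluating this bound for each available code.

\section{CONCLUSION}\label{sec:conclusion}

The recovery failure bound for binary PLBCs on the BDEC was proved by a single union bound. An encoding failure is certified by a word of $\cC_0^\perp$ that lies inside the defects and has odd inner product with $\bv{b}$. A decoding failure is certified by a word of $\cC\setminus\cC_0$ that lies inside the erasures. Summing over these words gives the bound of Kim and Kumar with half the defect term, without a rank analysis or any conditioning on the numbers of defects and erasures.

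\section*{A. Proof of Theorem~\ref{thm:fixed}}

Given $U=u$, the set $\cU$ is a uniformly random set of size $u$. It contains a given set of size $w\le u$ with probability $\binom{n-w}{u-w}/\binom{n}{u}$. The bit $\bv{x}^T\bv{b}$ is still fair and independent of $\cU$, so
\[
\sum_{\bv{x}\in\cC_0^\perp\setminus\{\bv{0}\}}P(F_{\bv{x}}\mid U=u)=\frac{Q(u)}{2}.
\]
The inequality now follows from~\eqref{eq:half} and the union bound.

For the equality, we show that these events are disjoint when $u\le d_0+t_0$, using the same weight count as~\cite{KK13a,KK18}. Suppose that $F_{\bv{x}}$ and $F_{\bv{x}'}$ both occur for distinct nonzero $\bv{x},\bv{x}'\in\cC_0^\perp$. Then $\bv{x}$, $\bv{x}'$, and $\bv{x}+\bv{x}'$ are nonzero words of $\cC_0^\perp$ supported in $\cU$. Each cell lies in at most two of their supports, so $3d_0\le2u$. This contradicts $2u\le2(d_0+t_0)\le3d_0-1$. \qed

\section*{B. Proof of Corollary~\ref{cor:random}}

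By symmetry, $\cC$ and $\cC_0^\perp$ are uniformly distributed subspaces of dimensions $n-r$ and $n-l$. A fixed nonzero vector therefore lies in $\cC$ with probability $(2^{n-r}-1)/(2^n-1)\le2^{-r}$, and in $\cC_0^\perp$ with probability at most $2^{-l}$.

1) For $w\ge1$, the means of $A_w$ and $B_{0,w}$ are at most $2^{-r}\binom{n}{w}$ and $2^{-l}\binom{n}{w}$. Extend both sums in~\eqref{eq:main} to all $w\ge1$ and average over the code. The result is at most the right side of~\eqref{eq:closed}. For some code the extended bound is at most its average, and this bound does not depend on $\bv{m}$.

2) Condition on $\cU$ and $\cE$. Fewer than $2^{U}$ nonzero vectors are supported in $\cU$, and fewer than $2^{|\cE|}$ are supported in $\cE$. By~\eqref{eq:inclusion}, the conditional failure probability, averaged over the code, is at most $2^{U-l}+2^{|\cE|-r}$. We have $l\ge n(\beta+\epsilon)$ and $r\ge n(\alpha+\epsilon)$. By the weak law of large numbers, both exponents are at most $-\epsilon n/2$ with probability tending to one. \qed

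\section*{C. Proof of Theorem~\ref{thm:bdsc}}

No nonzero word of $\cC_0^\perp$ is supported in a set of fewer than $d_0$ cells. By Lemma~\ref{lem:cert}, $E=0$ therefore implies $U\ge d_0$, and the second encoding step always has a solution. Hence the distance between $\bv{y}$ and $\bv{c}$ is at most $\|\bv{z}\|$ if $E=1$, and at most $\|\bv{z}\|+U-d_0+1$ if $E=0$.

If this distance is at most $t_1$, the decoder finds some $\widehat{\bv{c}}$, and $\|\bv{c}+\widehat{\bv{c}}\|\le2t_1<d_1$. Then $\bv{c}+\widehat{\bv{c}}\in\cC_0$, so $\widehat{\bv{m}}=\bv{m}$. Consequently,
\[
\{\widehat{\bv{m}}\ne\bv{m}\}\subseteq
\{E=0,\ \|\bv{z}\|\ge t_1+d_0-U\}\cup\{\|\bv{z}\|\ge t_1+1\}.
\]
Since $\bv{z}$ is independent of $(E,U)$,
\[
\Pfail\le\sum_{u=d_0}^{n}P(E=0,\,U=u)\,\tau(t_1+d_0-u)+\tau(t_1+1).
\]
Theorem~\ref{thm:fixed} and $P(U=u)=\binom{n}{u}\beta^u(1-\beta)^{n-u}$ complete the proof. \qed

\end{document}
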